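# When Is Opportunity Fairness Free? Equal Lotteries and a Sharp Balance Threshold in Random Matroid Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the price of opportunity fairness (PoF) in matroid allocation problems whose agents are drawn independently and divided at random into $C$ groups. Over all matroids this price can grow linearly with $C$. We show that it is controlled by inequality between individuals, whatever the number and sizes of the groups. First, the price is at most that of giving all agents the same probability of being served, and this bound is tight. Second, fairness costs nothing if demand is balanced up to a factor $\sigma^*\approx1.5936$, the positive root of $\sigma=2(1-e^{-\sigma})$. Random matching markets show that no larger factor suffices. Both upper bounds hold exactly for fairness in expectation, and asymptotically for realized large markets. In particular, for fixed group proportions the PoF of Erdős–Rényi graphic and transversal matroids tends to $1$ at every edge density, which settles the regimes left open by Castera et al. For large fixed matroids we extend the first bound to bounded individual weights. If the groups have different demands, each perfectly balanced, the worst-case price is a constant $\Gamma\approx1.163$.

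## 1 Introduction

A platform that assigns jobs or resettlement places often has to treat several demographic groups fairly. Castera, Garrido-Lucero, Loiseau, Mauras, Molina and Perchet [6] proposed *opportunity fairness* for such problems: all groups must obtain the same fraction of what they could obtain with the market to themselves. They measured its cost under matroid constraints, which include bipartite matching, through the price of fairness [1, 5],
$$\mathrm{PoF}=\frac{\text{largest size of an allocation}}{\text{largest size of an opportunity-fair fractional allocation}}.$$

They proved that the worst case with $C\ge2$ groups is $C-1$, and argued that realistic instances behave much better. Two of their results support this view. If agents join groups independently with probabilities $p_1,\dots,p_C$, the price tends to $1$ in large markets when $\max_c p_c\le 1/(C-1)$. The price also tends to $1$ on Erdős–Rényi graphs that are very sparse or fairly dense.

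These results leave out important cases. The first requires that no group be much larger than average. As soon as one group is a majority, the worst case over matroids is at least $C-2$. The second excludes graphs of constant average degree, where agents have few options and compete for them. The authors of [6] leave that regime open, and they name individual weights as a further obstacle.

We ask which property of the *market* makes opportunity fairness cheap for all group proportions. The answer concerns how equally the market can treat individuals. This does not follow from treating everyone equally and adding up. Equal treatment gives the groups shares proportional to their sizes, whereas opportunity fairness entitles small groups to more, because their members compete less with one another.

**Contributions.** Agents draw their options independently. In items 1–4, group labels are i.i.d. and independent of everything else. Items 1, 2 and 5 are stated for the ex-ante price, in markets of any size. They transfer to the realized price when every group has a large expected opportunity (Proposition 2.4).

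1. *Equal lotteries.* The price of opportunity fairness is at most the price $\kappa$ of individual fairness, and this is tight (Theorem 4.1). Conversely, for every fixed matroid, an index of individual inequality determines the worst price over group proportions within a factor $3.17$ (Proposition 4.2).
2. *A sharp threshold.* The price equals $1$ for all $C$ and $p$ in every $\sigma^*$-balanced market. For each $\sigma>\sigma^*$ this fails in some $\sigma$-balanced random matching markets (Theorem 4.3). The worst case grows as $\Theta(\sqrt\sigma)$ (Proposition 4.4).
3. *Random graphs.* For fixed $p$, the realized price tends to $1$ in both Erdős–Rényi models of [6], for every sequence of edge probabilities (Corollary 4.6).
4. *Individual weights.* For fixed $p$, bounded weights and a deterministic matroid with a large optimum, opportunity fairness asymptotically achieves at least the welfare of the best equal lottery (Theorem 4.7).
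5. *Correlated attributes.* If options depend on the group and each group's demand is perfectly balanced, the price is at most $\Gamma\approx1.163$. The constant is tight (Theorem 4.8).

The main tool is an inequality for random subsets of a matroid: suitably normalized, their expected rank $f$ makes $f+f'-1$ subadditive. It lets us treat sparse random graphs without computing a matching number. Appendix A discusses further related work.

## 2 Model

### 2.1 Matroids and Markets

Let $E$ be the ground set of a finite nonempty loopless matroid with rank function $r$ and closure $\mathrm{cl}$. For $z\in\mathbb R^E$ write $z(S)=\sum_{e\in S}z(e)$. By [10], the marginal vectors of lotteries over independent sets, and over bases, form the polytopes
$$\mathcal P=\{z\ge0: z(S)\le r(S)\ \ \forall S\subseteq E\},\qquad \mathcal B=\{z\in\mathcal P: z(E)=r(E)\}.$$

**Definition 2.1.** A **market** consists of $n$ agents with independent random types $X_i\in E\cup\{\bot\}$. A set of agents can be served together if their types are distinct elements of $E$ and form an independent set. Put $x_i(e)=\mathbb P(X_i=e)$. The **demand** is $x=\sum_i x_i$. We delete the types with $x(e)=0$.

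The symbol $\bot$ stands for an agent who is absent or cannot be served. A market is **fixed** if $E=[n]$ and $X_i=i$ for all $i$.

Except in Section 4.5, agents receive i.i.d. colors, independent of the types, from a distribution $p$ on $[C]$ with positive entries. Fixed markets then give the semi-random model of [6] with loops discarded, which does not affect the price.

### 2.2 Opportunity Fairness and Individual Fairness

For $\Lambda\subseteq[C]$, let $r(\Lambda)$ be the largest number of agents with colors in $\Lambda$ who can be served together. A lottery over allocations of the realized market is **opportunity fair** if the expected numbers served in the groups are proportional to $(r(c))_{c\in[C]}$. By [6, Corollary 3.3],
$$\mathrm{PoF}=\frac{r([C])}{\sum_{c}r(c)}\cdot\max_{\emptyset\ne\Lambda\subseteq[C]}\frac{\sum_{c\in\Lambda}r(c)}{r(\Lambda)}.\tag{1}$$
Groups with $r(c)=0$ are ignored, and $\mathrm{PoF}=1$ if nobody can be served.

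Let $\bar r(\Lambda)=\mathbb E\,r(\Lambda)$ and $\mathrm{OPT}=\bar r([C])$. The **ex-ante price** $\overline{\mathrm{PoF}}$ is (1) with $\bar r$ in place of $r$.

**Definition 2.2.** The **load** of a market is $\ell=\max_{S\neq\emptyset}x(S)/r(S)$. Its **equal-lottery welfare** is $\mathrm{EQ}=x(E)/\ell$, and its **price of individual fairness** is $\kappa=\max\{1,\mathrm{OPT}/\mathrm{EQ}\}$.

The vector $x/\ell$ is the largest multiple of $x$ in $\mathcal P$. In a fixed market, $\mathrm{EQ}$ is therefore the largest welfare of a lottery that serves all agents with the same probability. There, $\kappa$ is (1) with each agent as its own group. In a general market, $\mathrm{EQ}$ is the same benchmark computed on the population of types.

**Definition 2.3.** A market is **$\sigma$-balanced** if there are $L>0$ and $y\in\mathcal B$ with $x/L\le y\le\sigma x/L$.

For a fixed market, this says that some lottery over maximum allocations makes no agent more than $\sigma$ times as likely to be served as another. Neither $\kappa$ nor $\sigma$ depends on the groups.

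**Example 1 (symmetric markets).** Suppose that $x$ is constant and the automorphisms of the matroid act transitively on $E$. Averaging a base over the automorphisms gives a constant vector in $\mathcal B$, so the market is $1$-balanced. The graphic matroid of $G(N,q)$ is such a market. Its types are the edges of $K_N$, and agent $e$ has type $e$ with probability $q$ and type $\bot$ otherwise.

**Example 2 (matching markets).** There are $N$ resources. Independently of the others, agent $i$ draws a set $A_i$ of acceptable resources and, if $A_i\ne\emptyset$, *designates* one resource $j_i\in A_i$. The designation serves only the analysis. Let $d_j>0$ be the expected number of agents who designate $j$. This market is $(\max_jd_j/\min_jd_j)$-balanced.

To see this, take as types the triples $e=(i,A,j)$ of positive probability, with the transversal matroid in which $e$ is adjacent to $A$. For each $j$, choose one type that designates $j$, picking $e$ with probability $x(e)/d_j$. The chosen types form a base of size $N$, so $y(e)=x(e)/d_j$ defines a point of $\mathcal B$. Now take $L=\max_jd_j$.

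### 2.3 From Ex-Ante Fairness to Realized Markets

**Proposition 2.4.** Suppose that the pairs (type, color) are independent across agents, and that $v=\min_c\bar r(c)>0$.

(a) If $\overline{\mathrm{PoF}}=1$, there is a distribution over orderings of the groups, not depending on the realization, with the following property. Serving the groups greedily in the drawn order always gives a maximum allocation, and the expected shares are exactly proportional to $(\bar r(c))_c$.

(b) For $0<\varepsilon<1$, with probability at least $1-2^{C+1}e^{-\varepsilon^2v/3}$,
$$\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2\le\frac{\mathrm{PoF}}{\overline{\mathrm{PoF}}}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2.$$

See Appendix B.1 for the proof. The two prices thus agree asymptotically whenever $v/C\to\infty$. Under random coloring, coloring one maximum allocation shows that $\bar r(c)\ge p_c\mathrm{OPT}$. For fixed $p$ it is therefore enough that $\mathrm{OPT}\to\infty$.

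## 3 The Rank Profile and PoF Characterization

Fix any $L\ge\ell$, so that $x/L\in\mathcal P$, and put $m=x(E)/L$. Give the agents independent uniform marks in $[0,L]$. Let $S_s\subseteq E$ be the set of types of the agents with mark at most $s$. The **rank profile** is
$$f(s)=\frac{\mathbb E\,r(S_s)}{m},\qquad 0\le s\le L.$$
Then $\bar r(\Lambda)=m\,f(L\,p(\Lambda))$ and $\mathrm{OPT}=mf(L)$.

**Proposition 3.1.** The profile $f$ is a polynomial. It is nondecreasing and concave on $[0,L]$, with $f(0)=0$ and $f'(0)=1$. Moreover:

(a) $f+f'\ge1$, and hence $f(s)\ge1-e^{-s}$.

(b) The function $f+f'-1$ is subadditive on $[0,L]$.

(c) If the market is $\sigma$-balanced with this $L$, then $f(L)\le\sigma$ and $f(L)\le f(s)+\sigma f'(s)$ for all $s$.

*Proof sketch.* The quantity $1-f'(s)$ is the share of demand that is blocked by the other agents with mark at most $s$. Demand blocked by each of two samples lies in the intersection of their closures. Submodularity bounds the rank of that intersection, and $x/L\in\mathcal P$ turns this into a bound on its demand. See Appendix B.2. ∎

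Part (a) is the differential inequality behind the correlation gap $1-1/e$ [4, 7]. In $1$-balanced markets, an argument using only (a) bounds the price by about $1.163$ (Theorem 4.8). Part (b) brings the bound down to $1$.

The next result shows that the worst group distributions consist of many tiny groups and one further group.

**Proposition 3.2.** In every market,
$$\sup_{C,\,p}\ \overline{\mathrm{PoF}}=\sup_{0<s\le L}\frac{f(L)}{W(s)},\qquad\text{where } W(s)=f(s)+\frac{f(s)f(L-s)}{s}.$$

The proof is in Appendix B.3. To bound $W$ from below we use the following lemma. Recall that $\sigma^*$ is the positive root of $\sigma=2(1-e^{-\sigma})$.

**Lemma 3.3.** Let $f:[0,L]\to\mathbb R$ be continuously differentiable, nondecreasing and concave, with $f(0)=0$ and $f'(0)=1$. Suppose that $f+f'-1$ is subadditive. Then for $s,t>0$ with $s+t\le L$,
$$\frac{f(s)f(t)}{s}\ \ge\ \min\big\{f(s+t)-f(s),\ \ \sigma^*f'(s),\ \ \sigma^*-f(s)\big\}.$$

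*Proof sketch.* Integrating subadditivity in one direction shows that the overlap $f(s)+f(t)-f(s+t)$ is at least $(1-e^{-t})(1-f'(s))$. Integrating in another shows that the redundancy $1-f(s)/s$ is at most about $(1-f'(s))/2$ for small $s$. The root $\sigma^*$ comes from comparing these estimates. See Appendix B.4. ∎

Taking $t=L-s$, and noting that $W(L)=f(L)$, we obtain for all $0<s\le L$
$$W(s)\ \ge\ \min\big\{f(L),\ \ f(s)+\sigma^*f'(s),\ \ \sigma^*\big\}.\tag{2}$$

## 4 Bounding the Price of Fairness

### 4.1 Group and Individual Prices of Fairness

**Theorem 4.1.** In every randomly colored market, for all $C$ and $p$,
$$\overline{\mathrm{PoF}}\le\kappa.$$
The bound is tight: for every $\kappa_0\ge1$, the supremum of $\overline{\mathrm{PoF}}$ over all $C$, $p$ and fixed markets with $\kappa\le\kappa_0$ is $\kappa_0$.

*Proof.* Take $L=\ell$, so that $m=\mathrm{EQ}$. By (2) and Proposition 3.1(a), $W(s)\ge\min\{f(L),1\}$. Proposition 3.2 gives $\overline{\mathrm{PoF}}\le\max\{1,f(L)\}=\kappa$. Tightness is shown in Appendix B.5. ∎

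Some assumption on the colors is needed. Let $(C-1)k$ agents of one color share $k$ resources, and let one agent of each other color compete for one further resource. Then $\kappa=1$, while (1) tends to $C-1$ as $k\to\infty$.

Strong inequality between individuals also forces a high price for some group distribution. For a fixed market, define
$$\omega=\max_{y\in\mathcal B}\ \sum_{e\in E}\min\Big\{\frac{y(e)}{r(E)},\frac1n\Big\}.$$
Then $1-\omega$ is the least total variation distance between equal shares and the shares given by a lottery over maximum allocations.

**Proposition 4.2.** In every fixed market,
$$\frac1{2\omega}\ \le\ \sup_{C,\,p}\overline{\mathrm{PoF}}\ \le\ \frac{e}{e-1}\cdot\frac1\omega.$$

See Appendix B.6 for the proof.

### 4.2 Price of Fairness in Balanced Markets

Theorem 4.1 shows that fairness is free in $1$-balanced markets. This remains true under a substantial imbalance, and we determine exactly how much.

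**Theorem 4.3.** Every randomly colored $\sigma^*$-balanced market has $\overline{\mathrm{PoF}}=1$, for all $C$ and $p$. For every $\sigma>\sigma^*$, there are $C$, $p$ and a sequence of $\sigma$-balanced random matching markets along which both $\overline{\mathrm{PoF}}$ and, in probability, $\mathrm{PoF}$ converge to a constant larger than $1$.

*Proof.* Take $L$ from Definition 2.3. By Proposition 3.1(c), the minimum in (2) equals $f(L)$. Proposition 3.2 gives $\overline{\mathrm{PoF}}\le1$, and the reverse inequality always holds. The construction for $\sigma>\sigma^*$ is in Appendix B.5. ∎

By Proposition 2.4(a), a lottery over priority orders of the groups is then both optimal and exactly fair in expectation, even if the market is small.

**Proposition 4.4.** Every randomly colored $\sigma$-balanced market has $\overline{\mathrm{PoF}}\le1+\sqrt{\sigma/8}$. As $\sigma\to\infty$, some fixed $\sigma$-balanced markets and group distributions have $\overline{\mathrm{PoF}}\ge(1/4-o(1))\sqrt\sigma$.

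The upper bound is proved in Appendix B.7 and the lower bound in Appendix B.5.

### 4.3 Price of Fairness in Random Graphs

**Corollary 4.5.** Fix $p$. Along any sequence of randomly colored $\sigma^*$-balanced markets with $r(E)\to\infty$, we have $\mathrm{PoF}\to1$ in probability.

*Proof.* Take $L$ from Definition 2.3, so that $m\ge r(E)/\sigma^*\to\infty$. Passing to subsequences, we may assume that $\mathrm{OPT}$ tends to infinity or is bounded. In the first case, apply Theorem 4.3 and Proposition 2.4(b).

In the second case, $\mathrm{OPT}\ge m(1-e^{-L})$ shows that $L\to0$ and that $mL$ is bounded. Consider the agents with a type in $E$ who are left out of a maximum allocation. Their expected number is $m(L-f(L))\le mL^2/2\to0$. With probability tending to $1$ there are none, and then $\mathrm{PoF}=1$. ∎

**Corollary 4.6.** Fix $p$ and let $N\to\infty$. Under random coloring, $\mathrm{PoF}\to1$ in probability in each of the following models.

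1. The graphic matroid of $G(N,q)$, for any $q=q(N)$.
2. The transversal matroid of the Erdős–Rényi bipartite graph with $n$ agents, $N$ resources and edge probability $q$, for any $n=n(N)$ and $q=q(N)$.
3. Any matching market of Example 2 with $\max_jd_j\le\sigma^*\min_jd_j$.

*Proof.* The case $q=0$ is trivial. Otherwise apply Corollary 4.5 to Examples 1 and 2. For item 2, let each agent designate a uniformly random neighbor, so that all $d_j$ are equal. ∎

Propositions 4.10 and 4.11 of [6] cover $q\ll1/N$ and $q\gg1/N$ in item 1. In item 2, with $n$ proportional to $N$, they cover $q\ll N^{-3/2}$ and $q\gg\log N/N$. Item 3 allows arbitrary degrees and arbitrary dependence among the options of one agent.

### 4.4 Weighted Price of Fairness

Consider a fixed market in which agent $e$ has a weight $w_e\in(0,1]$, chosen before the coloring. A group's utility is the total weight of its served agents. Its opportunity $r_w(c)$ is the largest utility it can get. A lottery is opportunity fair if the expected utilities are proportional to $(r_w(c))_c$. Let $\mathrm{OPT}_w$ be the largest weight of an independent set. The best equal lottery has welfare $\mathrm{EQ}_w=w(E)/\ell$.

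As noted in [6], the achievable utility vectors need not form a polymatroid, so (1) is no longer available. The comparison with the equal lottery still holds.

**Theorem 4.7.** Fix $p$ and $\varepsilon>0$, and consider randomly colored weighted fixed markets with $\mathrm{OPT}_w\to\infty$. With probability tending to $1$, some opportunity-fair lottery has welfare at least $(1-\varepsilon)\mathrm{EQ}_w$. The weighted price is therefore at most $(1+o(1))\,\mathrm{OPT}_w/\mathrm{EQ}_w$ in probability.

*Proof sketch.* By duality, it suffices to bound the optimum from below after each group's weights are rescaled arbitrarily. A Poisson clock argument gives a bound in which the individual weights and the group factors separate. See Appendix B.8. ∎

### 4.5 Price of Fairness with Correlated Attributes

Now let the pairs (type, color) be independent across agents, with arbitrary joint laws. Let $x^c\neq0$ be the demand of group $c$, and let $\mathrm{EQ}_c$ be the equal-lottery welfare of $x^c$. Put
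$$\kappa'=\max\Big\{1,\frac{\mathrm{OPT}}{\min_c\mathrm{EQ}_c}\Big\},\qquad \Gamma=\max_{s>0}\frac{s}{(1-e^{-s})(s+e^{-s})}\approx1.163.$$

**Theorem 4.8.** In this model, $\overline{\mathrm{PoF}}\le\Gamma\kappa'$. In particular, $\overline{\mathrm{PoF}}\le\Gamma$ if every $x^c$ is proportional to a point of $\mathcal B$. No smaller constant is valid for all $C$, even in matching markets.

See Appendix B.9 for the proof. By Example 2, the bound $\Gamma$ applies when agents choose their acceptable resources uniformly and each group has its own degree distribution.

## 5 Conclusions and Limitations

With random group membership, a dominant group makes opportunity fairness costly only if demand is unbalanced. The cost never exceeds that of an equal lottery, and it vanishes up to the balance threshold $\sigma^*$.

All results require independent agents. The guarantees for realized markets require large expected opportunities. The sharpness of $\sigma^*$ uses random types, so the threshold for fixed markets alone may be larger. Finally, the weighted result covers only fixed markets, and we claim no weighted analogue of Theorem 4.3.

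## A Further Related Works

**Fairness in random markets.** Opportunity fairness adapts the Kalai–Smorodinsky solution [14] to groups. The notion, formula (1), the random coloring model and the use of a concave expected-rank function all come from [6]. That paper optimizes over all concave profiles for a given largest group. We instead derive restrictions on the profile from the market and optimize over all group distributions. Other fairness notions have been studied in random models of kidney exchange [9, 15] and of matching with classes [17].

**Individual fairness.** Egalitarian lotteries over matchings and bases are studied in [2, 11, 12]. They lose no welfare because they do not insist on equal probabilities. In a fixed market, the egalitarian lottery both maximizes the smallest probability and minimizes the largest among lotteries over bases [12, Theorem 2]. The ratio of the largest to the smallest is thus the least valid $\sigma$. Fixed $1$-balanced markets are the uniformly dense matroids [8].

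**Random subsets of matroids.** Proposition 3.1(a) and Lemma B.1 are variants of arguments in [4, 7]. Husić et al. [13] refine the correlation gap in terms of rank and girth. In coding theory, the derivative of the expected rank appears as the EXIT function; see for instance [16]. We are not aware of an earlier statement of Proposition 3.1(b) or Lemma 3.3.

## B Missing Proofs

### B.1 Proof of Proposition 2.4

(a) The function $\bar r$ is monotone and submodular. If $\overline{\mathrm{PoF}}=1$, the multiple of $(\bar r(c))_c$ with sum $\mathrm{OPT}$ lies in the base polytope of $\bar r$. By [10], it is a convex combination of greedy vectors. The greedy vector of an ordering $\pi$ gives group $\pi(j)$ the amount
$$\bar r(\{\pi(1),\dots,\pi(j)\})-\bar r(\{\pi(1),\dots,\pi(j-1)\}).$$
This is the expected number of its agents chosen by the matroid greedy algorithm run in that order. The algorithm always returns a maximum allocation.

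(b) We use the following inequality [3, Theorem 6.12]. Let $Z$ be a function of independent variables, and let $Z_i$ not depend on the $i$th variable. If $0\le Z-Z_i\le1$ for all $i$ and $\sum_i(Z-Z_i)\le Z$, then for $0<\varepsilon<1$,
$$\mathbb P(|Z-\mathbb EZ|\ge\varepsilon\,\mathbb EZ)\le2e^{-\varepsilon^2\mathbb EZ/3}.$$

Take $Z=r(\Lambda)$, and let $Z_i$ be its value without agent $i$. The hypotheses hold because an agent with $Z-Z_i=1$ belongs to every maximum allocation for $\Lambda$. By a union bound, every $r(\Lambda)$ is within a factor $1\pm\varepsilon$ of its mean with the stated probability. Substitute into (1). ∎

### B.2 Proof of Proposition 3.1

A superscript $-i$ means that agent $i$ is left out when a set of types is formed. The expected rank is affine in each agent's inclusion probability, and here all these probabilities equal $s/L$. So $f$ is a polynomial. The partial derivative for agent $i$ is the probability that $X_i\in E\setminus\mathrm{cl}(S_s^{-i})$. By independence and $mL=x(E)$,
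$$f'(s)=\frac1{x(E)}\sum_i\mathbb E\,x_i\big(E\setminus\mathrm{cl}(S_s^{-i})\big),\qquad g(s):=1-f'(s)=\frac1{x(E)}\sum_i\mathbb E\,x_i\big(\mathrm{cl}(S_s^{-i})\big).$$
Hence $f'$ is nonnegative and nonincreasing. Since there are no loops, $f'(0)=1$.

(a) We have $\sum_ix_i(\mathrm{cl}(S_s^{-i}))\le x(\mathrm{cl}(S_s))\le L\,r(S_s)$. Taking expectations gives $g\le f$, that is, $f+f'\ge1$. Integrating $(e^sf)'\ge e^s$ gives the second claim.

(b) Let $u+v\le L$. Put $A=S_u$, and let $B$ be the set of types of the agents with marks in $(u,u+v]$. Then $A\cup B=S_{u+v}$. The sets $B$ and $B^{-i}$ have the laws of $S_v$ and $S_v^{-i}$.

The union of $\mathrm{cl}(A^{-i})$ and $\mathrm{cl}(B^{-i})$ lies in $\mathrm{cl}(S_{u+v}^{-i})$. Their intersection lies in $T=\mathrm{cl}(A)\cap\mathrm{cl}(B)$. Therefore
$$x_i(\mathrm{cl}(A^{-i}))+x_i(\mathrm{cl}(B^{-i}))-x_i(\mathrm{cl}(S_{u+v}^{-i}))\le x_i(T).$$
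By $x/L\in\mathcal P$ and submodularity,
$$\sum_i x_i(T)\le L\,r(T)\le L\big(r(A)+r(B)-r(A\cup B)\big).$$
Summing the first inequality over $i$, taking expectations and dividing by $mL$ gives
$$g(u)+g(v)-g(u+v)\le f(u)+f(v)-f(u+v).\tag{3}$$
This is the subadditivity of $f-g=f+f'-1$.

(c) Let $y$ be as in Definition 2.3. Since $y(E)=r(E)$ and $y(\mathrm{cl}(S_s))\le r(S_s)$,
$$r(E)-r(S_s)\le y(E\setminus\mathrm{cl}(S_s))\le\frac\sigma L\sum_ix_i\big(E\setminus\mathrm{cl}(S_s^{-i})\big).$$
Take expectations and use $mf(L)\le r(E)$ to get $f(L)-f(s)\le\sigma f'(s)$. The case $s=0$ gives $f(L)\le\sigma$. ∎

### B.3 Proof of Proposition 3.2

Formula (1) can be rewritten as
$$\frac{\mathrm{OPT}}{\overline{\mathrm{PoF}}}=\min_{\Lambda\ne\emptyset}\ \bar r(\Lambda)\Big(1+\frac{\sum_{c\notin\Lambda}\bar r(c)}{\sum_{c\in\Lambda}\bar r(c)}\Big).$$
Fix $\Lambda$ and put $s=L\,p(\Lambda)$. Since $f(u)\le u$, we have $\sum_{c\in\Lambda}\bar r(c)\le ms$. Since $f$ is subadditive, $\sum_{c\notin\Lambda}\bar r(c)\ge mf(L-s)$. The term for $\Lambda$ is thus at least $mW(s)$.

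Conversely, fix $s<L$. Let $\Lambda$ consist of $C-1$ equally likely groups of total probability $s/L$. As $C\to\infty$, we have $(C-1)f(s/(C-1))\to s$, so the term for $\Lambda$ tends to $mW(s)$. For $s=L$, take $C=1$. ∎

### B.4 Proof of Lemma 3.3

Put $g=1-f'$ and $D(u)=u-f(u)=\int_0^ug$. Define
$$I(u,v)=f(u)+f(v)-f(u+v)=D(u+v)-D(u)-D(v).$$
The subadditivity hypothesis is (3), that is, $g(u)+g(v)-g(u+v)\le I(u,v)$. Let $\gamma=g(s)$ and $\delta=D(s)/s$, so that $f'(s)=1-\gamma$ and $f(s)/s=1-\delta$.

If $\gamma=0$, then $\delta=0$, and $f(t)\ge f(s+t)-f(s)$ by concavity. If $\gamma=1$, the minimum in the lemma is at most $0$. So assume $0<\gamma<1$. Since $g$ is continuous and nondecreasing with $g(0)=0$, we have $0<\delta<\gamma$. Put $\theta=\delta/\gamma$ and $\eta=2\theta-1\in(-1,1)$.

**1. A lower bound on the overlap.** By (3),
$$\partial_vI(s,v)=g(s+v)-g(v)\ge\gamma-I(s,v).$$
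Since $I(s,0)=0$, integration gives
$$I(s,t)\ge\gamma(1-e^{-t}).\tag{4}$$

**2. An upper bound on the redundancy.** Apply (3) to the pair $(u,s-u)$ and integrate over $u\in[0,s]$:
$$2D(s)-s\gamma\le sD(s)-2\int_0^sD(u)\,du.$$
The convex function $D$ is nonnegative and lies above its tangent at $s$. That tangent vanishes at $s-D(s)/\gamma\ge0$. Hence $\int_0^sD\ge D(s)^2/(2\gamma)$. Substituting $D(s)=s\delta$ and dividing by $s\gamma$ gives
$$\eta\le s\,\theta(1-\theta)=\frac{s(1-\eta^2)}4.\tag{5}$$

**3. Combining the bounds.** Suppose that $(1-\delta)f(t)$ is strictly smaller than all three terms of the minimum. Put
$$z=\frac{(1-\delta)f(t)}{1-\gamma}>0.$$
The first term is at most $t(1-\gamma)$ by concavity, and it equals $f(t)-I(s,t)$. Therefore
$$z<t\qquad\text{and}\qquad I(s,t)<\delta f(t).\tag{6}$$
The second and third terms give
$$z<\sigma^*\qquad\text{and}\qquad(1-\gamma)(\sigma^*-z)>f(s)-\sigma^*\gamma.\tag{7}$$

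Let $\varphi(z)=(1-e^{-z})/z$. By (4) and (6), $\gamma(1-e^{-z})<\delta f(t)$. Dividing by $\gamma z$,
$$\varphi(z)<\frac{\theta(1-\gamma)}{1-\delta}=\frac12+\frac{\eta-\delta}{2(1-\delta)}.$$
The function $\varphi(z)=\int_0^1e^{-zu}du$ is convex, and $\varphi(\sigma^*)=1/2$. Since $4/3<\sigma^*<2$, we have $\varphi'(\sigma^*)=-(\sigma^*-1)/(2\sigma^*)\le-1/8$. As $z<\sigma^*$, it follows that $\varphi(z)\ge1/2+(\sigma^*-z)/8$. Hence
$$0<(1-\delta)(\sigma^*-z)<4(\eta-\delta).\tag{8}$$
In particular $\eta>\delta$.

By (5), $f(s)=(1-\delta)s\ge4\eta(1-\delta)/(1-\eta^2)$. Also $\sigma^*\gamma\le2\gamma=4\delta/(1+\eta)$. Therefore
$$f(s)-\sigma^*\gamma\ \ge\ \frac{4\eta(1-\delta)-4\delta(1-\eta)}{1-\eta^2}\ =\ \frac{4(\eta-\delta)}{1-\eta^2}\ \ge\ 4(\eta-\delta).$$
With (7) and $\delta<\gamma$, this gives $(1-\delta)(\sigma^*-z)>4(\eta-\delta)$, contradicting (8). ∎

### B.5 Lower Bounds for Theorems 4.1 and 4.3 and Proposition 4.4

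Let $R(u)$ be the expected rank when each agent is kept independently with probability $u$. In both constructions the market grows while $C$ and $p$ stay fixed. By Proposition 2.4(b), the realized price then has the same limit as the ex-ante price.

**Theorem 4.1 and Proposition 4.4.** Take integers $d\ge C\ge2$ and a real $\beta\ge0$. Let $dk$ agents share $k$ interchangeable resources, and give each of $\lfloor\beta k\rfloor$ further agents a private resource. This fixed market is $d$-balanced and has load $d$. Thus $\mathrm{EQ}\ge k$ and $\kappa\le1+\beta$. As $k\to\infty$,
$$R(u)/k\to\min\{du,1\}+\beta u.$$

Let $\Lambda$ consist of $C-1$ groups of probability $1/d$ each. After division by $k$, each has limiting opportunity at least $1$, and the last group has at most $1+\beta$. So
$$\lim_{k\to\infty}\overline{\mathrm{PoF}}\ \ge\ \frac{1+\beta}{1+\beta(C-1)/d}\cdot\frac{C-1}{C+\beta}.$$
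For Theorem 4.1, take $\beta=\kappa_0-1$, let $d\to\infty$ and then let $C\to\infty$. For Proposition 4.4, take $d=\lfloor\sigma\rfloor$, $\beta=\sqrt d$ and $C-1=\lfloor\sqrt d\rfloor$.

**Theorem 4.3.** Fix $\sigma>\sigma^*$ and a positive integer $\beta$. Let $\lfloor\sigma N\rfloor$ agents each accept one uniformly random resource among $N$. Give each of $\beta N$ further agents a private resource. All $d_j$ lie in $[1,\sigma]$, so the market is $\sigma$-balanced by Example 2. As $N\to\infty$,
$$R(u)/N\to F(u)=h(u)+\beta u,\qquad h(u)=1-e^{-\sigma u}.$$

Let $\Lambda$ consist of $C-1$ equally likely groups of total probability $u$. As $N\to\infty$ and then $C\to\infty$, the ex-ante version of (1) evaluated at $\Lambda$ tends to
$$\frac{F(1)\,u(\sigma+\beta)}{F(u)\big(u(\sigma+\beta)+F(1-u)\big)}.$$
This exceeds $1$ exactly when
$$u(\sigma+\beta)\big(F(1)-F(u)\big)-F(u)F(1-u)>0.$$
The terms in $\beta^2$ cancel, so the left side is affine in $\beta$. Its slope is
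$$\sigma u(1-u)-h(u)+u\big(h(1)-h(1-u)\big)=\frac{\sigma u^2}{2}\big(\sigma-2(1-e^{-\sigma})\big)+O(u^3).$$
Since $\sigma>\sigma^*$, the slope is positive for small $u>0$. Fix such a $u$, then a large $\beta$, then a large $C$. ∎

### B.6 Proof of Proposition 4.2

We first record a version of the Poisson clock argument of [4] in which the clocks run for different lengths of time.

**Lemma B.1.** Let $z\in\mathcal P$ and $\tau\in\mathbb R_+^E$. If $S$ contains each $e$ independently with probability $1-\exp(-z(e)\tau_e)$, then
$$\mathbb E\,r(S)\ge\sum_{e\in E}z(e)\big(1-\exp(-\tau_e)\big).$$

*Proof.* Give $e$ a Poisson clock of rate $z(e)$ that runs during $[-\tau_e,0]$. Let $A_u$ be the set of elements whose clock is running at time $u$, and $Q_u$ the set whose clock has rung by then. Then $Q_0$ has the law of $S$. Put $\Phi(u)=\mathbb E\,r(Q_u)$. Apart from finitely many times,
$$\Phi'(u)=\mathbb E\,z(A_u\setminus\mathrm{cl}(Q_u))\ge z(A_u)-\Phi(u).$$
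Hence $\Phi(0)\ge\int_{-\infty}^0\exp(u)\,z(A_u)\,du$, which is the stated sum. ∎

*Proof of Proposition 4.2.* Let $R$ be as in Appendix B.5. Put $\rho=r(E)$, $u_0=\rho/n$ and $\chi=\rho/R(u_0)$. Proposition 3.2 reads
$$\sup_{C,\,p}\overline{\mathrm{PoF}}=\sup_{0<u\le1}\frac{\rho\,un}{R(u)\big(un+R(1-u)\big)}.$$
At $u=u_0$ the fraction is at least $\chi/2$, because $R\le\rho$. For $u\ge u_0$ it is at most $\rho/R(u)\le\chi$. For $u\le u_0$ we use $\rho\le un+R(1-u)$ and concavity to bound it by $un/R(u)\le\chi$. So the supremum lies in $[\chi/2,\chi]$.

Every point of $\mathcal P$ is dominated by a point of $\mathcal B$, so
$$\rho\omega=\max\{z(E):z\in\mathcal P,\ z(e)\le u_0\text{ for all }e\}.$$
The marginals of a maximum independent subset of a $u_0$-random set are feasible here, so $R(u_0)\le\rho\omega$. Lemma B.1, with an optimal $z$ and $\tau\equiv1$, gives $R(u_0)\ge(1-1/e)\rho\omega$. ∎

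### B.7 Proof of the Upper Bound in Proposition 4.4

Take $L$ from Definition 2.3 and fix $s\in(0,L]$. Put $b=f'(s)$ and $\Delta=f(L)-f(s)$. Concavity gives $f(L-s)\ge\Delta$, and Proposition 3.1(c) gives $\Delta\le\sigma b$. Hence
$$\frac{f(L)}{W(s)}\le1+\frac{\Delta\,(s-f(s))}{f(s)(s+\Delta)}\le1+\frac{\sigma b\,(s-f(s))}{f(s)(s+\sigma b)}.$$
The last fraction vanishes if $b\in\{0,1\}$, so assume $0<b<1$.

Put $h=f(s)-bs$ and $u=1-b$. By Proposition 3.1(a), $u\le f(s)\le L$. The tangent to $f$ at $s$ lies above $f$, so
$$h+bu\ge f(u)\ge1-e^{-u}\ge u-u^2/2.$$
Thus $h\ge(1-b)^2/2$. We also have $s-f(s)\le s(1-b)$, and the AM–GM inequality gives
$$f(s)(s+\sigma b)=(bs+h)(s+\sigma b)\ge4bs\sqrt{\sigma h}.$$
The fraction is therefore at most $\sigma(1-b)/(4\sqrt{\sigma h})\le\sqrt{\sigma/8}$. Apply Proposition 3.2. ∎

### B.8 Proof of Theorem 4.7

Put $V_c=\mathbb E\,r_w(c)$ and $V=\sum_cV_c$. Coloring an optimal independent set gives $V_c\ge p_c\mathrm{OPT}_w$, and clearly $V_c\le p_cw(E)$. So
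$$p_c\,\mathrm{EQ}_w\le V_c\le\ell\,p_c\,\mathrm{EQ}_w,\qquad v:=\min_cV_c\to\infty.\tag{9}$$

**1. A bound in expectation.** Let $\psi(q)=1-(1-q)^\ell$, where $\ell\ge1$ since the market is fixed. Apply Lemma B.1 with $z\equiv1/\ell$. A set that contains each $e$ independently with probability $q_e$ then has expected rank at least $\ell^{-1}\sum_e\psi(q_e)$. The case $q_e=1$ follows by continuity.

For $\beta\in\mathbb R_+^C$, let $Z(\beta)$ be the largest weight of an independent set under the weights $\beta_{c(e)}w_e$, where $c(e)$ is the color of $e$. By the greedy algorithm,
$$Z(\beta)=\int_0^\infty r(\{e:\beta_{c(e)}w_e>t\})\,dt.$$
With $\Lambda_t=\{c:\beta_c>t\}$, this gives
$$\mathbb EZ(\beta)\ge\frac1\ell\sum_e\int_0^\infty\psi\big(p(\Lambda_{t/w_e})\big)\,dt=\mathrm{EQ}_w\int_0^\infty\psi\big(p(\Lambda_t)\big)\,dt.$$
For any $\Lambda$, with $q=p(\Lambda)$, (9) yields
$$\frac{\sum_{c\in\Lambda}V_c}{V}\le\frac{\ell q}{\ell q+1-q}\le\psi(q).$$
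The last step follows from $(1-q)^{\ell-1}(1+(\ell-1)q)\le1$. Consequently
$$\mathbb EZ(\beta)\ge\frac{\mathrm{EQ}_w}{V}\sum_c\beta_cV_c.\tag{10}$$

**2. Concentration.** For $\lambda$ in the simplex on $[C]$, let $H(\lambda)=Z((\lambda_c/V_c)_c)$. At the vertices, $H$ takes the values $H_c=r_w(c)/V_c$, which have mean $1$. By (10) and convexity of $H$,
$$\mathrm{EQ}_w/V\le\mathbb EH(\lambda)\le1.$$

Fix an optimal set for $H(\lambda)$. Deleting an element outside it changes nothing. Deleting an element inside it lowers $H(\lambda)$ by at most that element's rescaled weight, which is at most $1/v$. The squared decreases thus sum to at most $H(\lambda)/v$. The Efron–Stein inequality [3, Theorem 3.1] bounds the variance by the expectation of this sum, so $\mathrm{Var}\,H(\lambda)\le1/v$.

In particular $H_c\to1$ in probability. The function $H$ is Lipschitz for the $1$-norm, with constant $\max_cH_c$. Applying Chebyshev's inequality on arbitrarily fine finite nets of the simplex gives, in probability,
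$$\alpha:=\min_\lambda H(\lambda)\ge\mathrm{EQ}_w/V-o(1).$$
Also $H(\lambda)\ge\max_c\lambda_cH_c$, so $\alpha\ge(1-o(1))/C$. The additive error is therefore $o(\alpha)$, and $\alpha\ge(1-o(1))\,\mathrm{EQ}_w/V$.

**3. Duality.** The set $K$ of utility vectors of lotteries is compact, convex and down-closed in $\mathbb R_+^C$. By the minimax theorem, $\alpha=\max_{u\in K}\min_cu_c/V_c$. Hence $\alpha(V_c)_c\in K$, and so
$$\frac{\alpha}{\max_cH_c}\,\big(r_w(c)\big)_c\in K.$$
This vector is opportunity fair. Its welfare is $(1-o(1))\,\alpha V\ge(1-o(1))\,\mathrm{EQ}_w$. ∎

### B.9 Proof of Theorem 4.8

**Upper bound.** Let $m=\min_c\mathrm{EQ}_c$, so that $m\,x^c/x^c(E)\in\mathcal P$ for every $c$. Fix $\Lambda\neq\emptyset$, and put $x^\Lambda=\sum_{c\in\Lambda}x^c$ and $s=x^\Lambda(E)/m$. By convexity, $x^\Lambda/s\in\mathcal P$.

Give type $\bot$ to the agents with colors outside $\Lambda$. Proposition 3.1(a), applied to the resulting market with $L=s$, gives
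$$a:=\bar r(\Lambda)/m\ge1-e^{-s}.$$
Put $A=\sum_{c\in\Lambda}\bar r(c)/m\in[a,s]$ and $\rho=\mathrm{OPT}/m\in[a,\kappa']$. By subadditivity, $\sum_{c\notin\Lambda}\bar r(c)\ge m(\rho-a)$. The ex-ante version of (1), evaluated at $\Lambda$, is thus at most
$$\frac{\rho A}{a(A+\rho-a)}\ \le\ \frac{\kappa's}{a(s+\kappa'-a)}\ \le\ \frac{\kappa's}{(1-e^{-s})(s+\kappa'-1+e^{-s})}\ \le\ \Gamma\kappa'.$$
The first step holds because the fraction is nondecreasing in $A\ge a$ and in $\rho\ge a$. The second holds because $a(s+\kappa'-a)$ increases with $a$ for $a\le\min\{s,\kappa'\}$.

If every $x^c$ is proportional to a point of $\mathcal B$, then $m=r(E)\ge\mathrm{OPT}$, so $\kappa'=1$.

**Tightness.** Take $N$ resources and $s>0$. Each of the first $C-1$ groups has $\lfloor sN/(C-1)\rfloor$ agents, who each accept one uniformly random resource. The last group has $\lfloor e^{-s}N\rfloor$ agents, who accept every resource. With uniform designations, the argument of Example 2 shows that each $x^c$ is proportional to a point of $\mathcal B$.

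Let $\Lambda=[C-1]$. As $N\to\infty$,
$$\frac{\bar r(\Lambda)}N\to1-e^{-s},\qquad\frac{\bar r(C)}N\to e^{-s},\qquad\frac{\mathrm{OPT}}N\to1,\qquad\sum_{c\in\Lambda}\frac{\bar r(c)}N\to(C-1)\big(1-e^{-s/(C-1)}\big).$$
The last limit tends to $s$ as $C\to\infty$. The price is then asymptotically at least $s/\big((1-e^{-s})(s+e^{-s})\big)$. Maximizing over $s$ gives $\Gamma$. ∎
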